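\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rd}{\operatorname{round}}
\allowdisplaybreaks

\begin{document}

\title{How Many Users Must Be Superposed for\\ Private Wireless Federated Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seif, Tandon and Li showed that superposing all $K$ users on a Gaussian multiple access channel reduces the per-user privacy leakage of gradient aggregation to $\mathcal{O}(1/\sqrt K)$. We ask for the least number $s$ of users per channel use that gives the same order of leakage and of mean squared error. We assume a fixed public schedule, no shared randomness, no feedback within an iteration and a fixed model dimension. Leakage is measured in Hellinger distance, and each codeword has energy at most $P$ per gradient coordinate. For $C/K\le P\le c/\log K$, we prove that $s=\Theta(\sqrt{K/P})$ is necessary and sufficient among all encoders and receivers. For $P\ge C\log K$, two users per channel use suffice, and no bounded $s$ suffices when $P=o(\log K)$. With an affine receiver, the requirement remains $\Theta(1+\sqrt{K/P})$ for all $P\ge C/K$. For general receivers between the two energy regimes, we give bounds that do not match.
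\end{abstract}

\section{Introduction}

In federated learning (FL), a parameter server (PS) trains a model by repeatedly summing gradients computed by $K$ users. An untrusted PS can learn about a user's data from these gradients, so its observations are required to be differentially private. This is costly if the users are heard separately: a mean squared error of order $K$ in the sum then forces constant leakage \cite{bno,css}.

Seif, Tandon and Li \cite{stl} observed that a wireless channel removes this cost. When all users transmit together, their artificial noises add up, and the leakage at the same accuracy falls to $\mathcal{O}(1/\sqrt K)$. Later work added power control \cite{koda}, anonymity \cite{hg}, user sampling \cite{sct} and multi-antenna servers \cite{lyz}. In these over-the-air schemes, all participants in an iteration are aligned in the same channel uses. The conclusion of \cite{stl} suggests aligning smaller subsets. Applying its scheme to disjoint groups of $s$ users, however, only gives leakage of order $1/\sqrt s$.

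A separate line of work indicates that overlapping groups can do better. Secure sums over small groups can be combined by secret sharing \cite{shard}. Noise that cancels along the edges of a graph gives central accuracy when neighbors share secrets \cite{gopa}. Two users can reveal a modular sum, and essentially nothing else, over a Gaussian channel \cite{hy,vkt}. These results do not determine how much energy small groups cost when every observed sum is noisy.

This leads to our question: \textit{How many users must transmit together to retain the $1/\sqrt K$ law, and how does this number depend on their energy?}

\medskip
\noindent\textbf{Main Contributions}: We allow at most $s$ users per channel use and energy $P$ per gradient coordinate. The schedule is fixed and public, there is no shared randomness or feedback within an iteration, and the accuracy is of the same order as in \cite{stl}. Leakage is measured in Hellinger distance, and the dimension $d$ is fixed unless stated otherwise.
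\begin{enumerate}
\item For $s\ge2$ and $sP$ above a constant, an analog scheme has leakage $\mathcal{O}(1/\sqrt K+1/(s\sqrt P))$ (Theorem~\ref{t:analog}). At constant energy this improves $1/\sqrt s$ to $1/s$, until the leakage of \cite{stl} is reached at $s\approx\sqrt K$.
\item This leakage is order-optimal among all schemes whose codewords have energy $P\le c/\log(2s)$. For affine receivers it is order-optimal at higher energies as well (Theorem~\ref{t:low}). For unbiased affine receivers and small $\delta$, we also prove an $(\epsilon,\delta)$ lower bound whose constant does not depend on $d$ (Theorem~\ref{t:dim}).
\item With $P=\mathcal{O}(\log K)$, two users per channel use achieve leakage $\mathcal{O}(1/\sqrt K)$ (Theorem~\ref{t:pairs}). Every scheme with bounded $s$ and this leakage needs $P=\Omega(\log K)$, even if energy is only limited on average (Theorem~\ref{t:log}).
\end{enumerate}
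Hence the required superposition falls from about $\sqrt K$ to $2$ as the energy grows by a factor of only $\mathcal{O}(\log^2K)$. We do not determine it inside this window. At constant codeword energy, Theorem~\ref{t:mid} shows that it is at least $\exp(c\sqrt{\log K})$.

The constructions adapt ideas from the works above, as indicated where they are used. The main new content is the lower bounds. We know of no earlier converse that relates leakage, energy and the number of superposed users.

\section{System Model \& Problem Statement}

\noindent\textit{Wireless Channel Model}: An iteration consists of $n$ real channel uses, where $n$ is unrestricted. A deterministic public schedule gives user $k$ a set $I_k\subseteq[n]$, and \emph{each channel use lies in at most $s$ of the sets $I_k$}. The PS receives
\begin{align}
y=\sum_{k=1}^K x_k+m,\qquad m\sim\mathcal N(0,\mathbf I_n),
\end{align}
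where $x_k\in\R^n$ is supported on $I_k$. The known channel gain and the phase correction of \cite{stl} are absorbed into $x_k$. The \emph{peak constraint} is $\|x_k\|^2\le dP$ for every codeword. The weaker \emph{average constraint} is $\E\|x_k\|^2\le dP$ for every input. If the received energy budgets differ, our constructions apply with the smallest and our lower bounds with the largest. Orthogonal transmission is the case $s=1$, and \cite{stl} uses $s=K$.

\medskip
\noindent\textit{Federated Learning Problem}: User $k$ holds a gradient $g_k\in\R^d$, normalized so that $\|g_k\|\le1$. It maps $g_k$ to $x_k$ by an arbitrary randomized encoder. The users' coins are private and independent. The PS applies a receiver $f$, which must satisfy
\begin{align}\label{e:acc}
\E\Big\|f(y)-\sum_{k}g_k\Big\|^2\le vdK\qquad\text{for all }g_1,\dots,g_K.
\end{align}
Here $v>0$ is a fixed constant. This is the accuracy of \cite{stl} with equal gains and fixed power fractions. We call such a system an \emph{$(s,P)$-scheme}. A randomized receiver may be replaced by its conditional mean given $y$ without violating \eqref{e:acc}.

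\begin{definition}
Let $p,p'$ range over the densities of $y$ for two inputs that differ in one user's gradient. As in \cite{stl}, a scheme satisfies $(\epsilon,\delta)$-local differential privacy (LDP) if $\int_{\mathcal O}p\le e^\epsilon\int_{\mathcal O}p'+\delta$ for all such pairs and all measurable $\mathcal O$. Its leakage is
\[
\Lk=\sup_{p,p'}\Big(\int(\sqrt p-\sqrt{p'})^2\Big)^{1/2}.
\]
\end{definition}

For a Gaussian mechanism with small $\epsilon$, the leakage $\Lk$ has the order of the $\epsilon$ in \cite{stl} with the factor $\sqrt{\log(1.25/\delta)}$ removed. In general, $(\epsilon,\delta)$-LDP implies
\begin{align}
\Lk^2\le\epsilon^2+4\delta .
\end{align}
To see this, put $\bar p=\min(p,e^\epsilon p')$. On $\{p\ge p'\}$ we have $(\sqrt p-\sqrt{p'})^2\le2(p-\bar p)+\epsilon^2\bar p/2$. Integrate, and treat $\{p<p'\}$ symmetrically. Our lower bounds on $\Lk$ therefore also apply to LDP.

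\medskip
\noindent\textbf{Problem Statement.} We seek the least leakage of an $(s,P)$-scheme, and in particular the pairs $(s,P)$ for which it is $\mathcal O(1/\sqrt K)$. Throughout, $K\ge\max(5,16v)$, $1\le s\le K$, and logarithms are natural. Positive constants $c,C$ may change from line to line, and depend only on $v$ unless stated otherwise. TV denotes total variation distance, and
\begin{align}
\Phi=\frac1K+\frac1{s(1+sP)} .
\end{align}

\section{Main Results \& Discussions}

We first present two transmission schemes. We then prove the lower bounds, and finally combine them to obtain the required superposition.

\subsection{FL Transmission Schemes with Limited Superposition}

In the first scheme, each user spreads artificial noise with zero sum over four channel uses. The noise cancels in the estimate, but it hides where a gradient entered the schedule. The flow argument below is in the spirit of \cite{gopa}, but each noise variable here belongs to a single user.

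\begin{theorem}\label{t:analog}
Let $d\ge1$, $s\ge2$ and $sdP\ge40/v$. Under the peak constraint, there is an $(s,P)$-scheme with $n\le10dK/s$ and $\Lk^2\le C\Phi$. Its receiver is linear and outputs $\sum_kg_k+\mathcal N(0,vK\mathbf I_d)$. A variant under the average constraint has the same output law and is $(\epsilon,\delta)$-LDP with $\epsilon=C\sqrt{\Phi\log(1.25/\delta)}$, whenever this value is below $1$.
\end{theorem}

\begin{proof}
\textit{Schedule.} Let $q=\max(5,\lceil K/\lfloor s/2\rfloor\rceil)$, so that $q\le\min(K,5K/s)$. Split the users evenly into $q$ clusters. Each has between $s/10$ and $s/2$ members. Identify the clusters with the vertices of a simple $4$-regular graph whose Laplacian has spectral gap at least an absolute constant $\gamma>0$. Such graphs exist for all large $q$ by \cite{friedman}. For the finitely many remaining $q\ge5$, take any connected $4$-regular graph.

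For each gradient coordinate, assign one channel use to each of the $2q$ edges. The two clusters at the ends of an edge transmit in its channel use.

\textit{Signals.} Put $a^2=2q/(vK)\le10/(vs)$ and $\tau=\sqrt P/12$. For coordinate $i$, user $k$ sends $ag_{k,i}$ on one fixed edge $e_k$ at its vertex. For each of the six pairs $\{e,e'\}$ of edges at that vertex, it also adds $\tau\xi$ on $e$ and $-\tau\xi$ on $e'$. All variables $\xi$ are independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then
\[
\|x_k\|\le a+6\tau\sqrt d\le\sqrt{dP}.
\]
The PS adds the $2q$ outputs for each coordinate and divides by $a$. Every $\xi$ cancels, and the remaining Gaussian noise has variance $2q/a^2=vK$.

\textit{Privacy.} Let $\mathbf D$ have one column $\mathbf 1_e-\mathbf 1_{e'}$ for each pair of adjacent edges. Then $\mathbf D\mathbf D^{\mathsf T}$ is the Laplacian of the line graph. Its eigenvalues are those of the original Laplacian together with $8$, so its gap is at least $\gamma$. Hence
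\begin{align}
\mathbf 1_{e_k}=\frac{1}{2q}\mathbf 1+\mathbf D\phi\qquad\text{for some $\phi$ with }\|\phi\|^2\le1/\gamma .
\end{align}
Suppose $g_k$ changes by $\Delta$, where $\|\Delta\|\le2$. The same change in $y$ results from the following shifts, for each coordinate $i$. Shift the channel noise on every edge by $a\Delta_i/(2q)$. For each pair $\{e,e'\}$, divide a shift of $a\Delta_i\phi_{e,e'}/\tau$ equally among the corresponding variables $\xi$ in the cluster. The total squared length of these shifts is at most
\[
\frac{4a^2}{2q}+\frac{4a^2}{\tau^2\gamma\,(s/10)}\le\frac4{vK}+\frac{C}{s^2P}.
\]
Alternatively, shift only the channel noise on $e_k$, with squared length at most $4a^2\le C/s$. The better of the two choices has squared length at most $C\Phi$.

The two laws of $y$ are thus images, under a common map, of a product law and its translate. Squared Hellinger distance is subadditive over products. A shift by $t$ of a density $p$ contributes at most $t^2\int((\sqrt p)')^2$, and this integral is $\pi^2/4$ for $\xi$ and $1/4$ for the channel noise. This gives $\Lk^2\le C\Phi$.

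For the variant, take $\xi\sim\mathcal N(0,1)$. Then $\E\|x_k\|^2\le a^2+12d\tau^2\le dP$. The Gaussian mechanism bound \cite[Theorem A.1]{dr}, applied to the same shifts, gives the stated $\epsilon$.
\end{proof}

The second scheme uses more energy so that the PS can remove the channel noise by decoding. It combines secret sharing across groups \cite{shard}, the usual reduction from private to secure summation \cite{bbgn}, and secure compute-and-forward by hashing \cite{hy}. We need the last ingredient for a cyclic group at logarithmic blocklength, and prove this version in Appendix I.

\begin{lemma}\label{l:pair}
Let $Q$ be a sufficiently large prime and $\ell=\lceil50\log Q\rceil$. There is a randomized encoder from $\Z_Q$ to $\{0,1\}^\ell$ such that the real sum $z$ of independent encodings of any $w,w'$ has the following properties.
\begin{enumerate}
\item[(a)] From $127z+\mathcal N(0,\mathbf I_\ell)$, one can recover $w+w'\bmod Q$ with probability at least $1-1/Q$.
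\item[(b)] The law of $z$ is within TV $1/Q$ of its law for the inputs $(w+w',0)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{t:pairs}
Let $d\ge1$, $0<\kappa\le v/(8K)$ and $G=\sum_kg_k+\mathcal N(0,\frac{vK}2\mathbf I_d)$. Under the peak constraint, there is a $(2,P)$-scheme with $P\le C\log(dK/\kappa)$ such that, for every input,
\begin{enumerate}
\item[(a)] the PS can compute a vector within TV $\kappa$ of $G$;
\item[(b)] $y$ is within TV $\kappa$ of a fixed randomized function of $G$.
\end{enumerate}
In particular, $\Lk\le C/\sqrt K$ is achievable with $s=2$ and $P\le C\log(dK)$.
\end{theorem}

\begin{proof}
We treat each coordinate independently, with error allowance $\kappa/d$. Put $\sigma^2=v/2$ and $B=\lceil8dK/(\kappa\sigma)\rceil$. Let $Q$ be the least prime above $24dBK/\kappa$ to which Lemma~\ref{l:pair} applies.

User $k$ draws $\nu_k\sim\mathcal N(0,\sigma^2)$ and computes $w_k=\rd(B(g_k+\nu_k))$. It splits $w_k=l_k+t_k$ modulo $Q$, where $l_1=0$, $t_K=0$, and $t_k$ is uniform for $1<k<K$. For $j=1,\dots,K-1$, users $j$ and $j+1$ share a block of $\ell$ channel uses, in which they send $t_j$ and $l_{j+1}$ as in Lemma~\ref{l:pair}. The energy per coordinate is at most $2\cdot127^2\ell\le C\log(dK/\kappa)$.

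Let $W=\sum_kw_k$. The block sums $t_j+l_{j+1}$ add up to $W$ modulo $Q$. The first $K-2$ of them are a triangular bijection of $(t_2,\dots,t_{K-1})$, so they are uniform for any $w_1,\dots,w_K$. By Lemma~\ref{l:pair}(b), $y$ is within TV $K/Q\le\kappa/(4d)$ of a fixed randomized function of $W$.

Since $\E|W|\le3BK$, we have $\Pr(|W|\ge Q/2)\le\kappa/(4d)$. By Lemma~\ref{l:pair}(a), the PS recovers the integer $W$ except with probability $\kappa/(2d)$.

It remains to compare $W$ with $G=\sum_k(g_k+\nu_k)$. Condition on $\nu_2,\dots,\nu_K$. Then $W=\rd(BG+t)$ for a fixed $|t|\le K/2$, and $BG$ is Gaussian with standard deviation $B\sigma$. Let $U$ be uniform on $[-\frac12,\frac12]$. Removing $t$ costs at most $K/(B\sigma)$ in TV. Rounding and adding $U$ changes a density $p$ by at most $\frac12\int|p'|\le1/(B\sigma)$ in TV. Hence $(W+U)/B$ is within TV $\kappa/(4d)$ of $G$, and $W$ is within the same distance of $\rd(BG)$. This proves (a) and (b).

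Projecting the vector in (a) onto the ball of radius $K$ gives mean squared error at most $vdK/2+4K^2\kappa\le vdK$. Squared Hellinger distance is at most twice TV, so (b) gives $\Lk\le\sqrt{2/(vK)}+2\sqrt{2\kappa}$. Take $\kappa=v/(8K)$ for the last claim.
\end{proof}

\subsection{Lower Bounds on Privacy Leakage}

We state Theorems~\ref{t:low}--\ref{t:mid} for $d=1$. They apply to any fixed $d$, with $(v,P)$ replaced by $(vd,dP)$, by restricting the gradients to the first coordinate.

All three proofs use random gradients. Let the $g_k\in\{-1,1\}$ be independent with common mean $\theta$. Write $\E_k^\pm$ for expectation given $g_k=\pm1$. For a statistic $F(y)$, define
\[
r_k(F)=\E_k^+F-\E_k^-F,\qquad\text{and put}\qquad V=2(v+1).
\]
Unless $f$ is affine, we first clip it to $[-K,K]$, which preserves \eqref{e:acc}.

\begin{lemma}\label{l:prior}
There is $\theta\in(-\frac12,\frac12)$ for which
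\begin{align}\label{e:prior}
\sum_kr_k(f)\ge K,\qquad\Var f\le VK,
\end{align}
and every square-integrable statistic $F(y)$ satisfies
\begin{align}\label{e:test}
|r_k(F)|\le3\Lk\sqrt{\Var F}\qquad\text{for all }k.
\end{align}
\end{lemma}

\begin{proof}
The polynomial $\theta\mapsto\E_\theta f$ is within $\sqrt{vK}\le K/4$ of $K\theta$. Its derivative is $\frac12\sum_kr_k(f)$, so the mean value theorem on $[-\frac12,\frac12]$ gives the first claim. Also, $\Var f\le\E(f-K\theta)^2\le2vK+2K$.

By convexity, the laws of $y$ given $g_k=\pm1$ are within Hellinger distance $\Lk$. For centered $F$, Cauchy--Schwarz gives $r_k(F)^2\le2\Lk^2(\E_k^+F^2+\E_k^-F^2)$. Each sign has probability at least $1/4$, so this is at most $8\Lk^2\Var F$.
\end{proof}

We fix this $\theta$ from now on. Taking $F=f$ in \eqref{e:test} shows that
\begin{align}\label{e:central}
\Lk^2\ge c/K
\end{align}
for every scheme. If $s=1$, the blocks $y_{I_k}$ are independent. The statistics $F_k=\E[f\mid y_{I_k}]$ then have $r_k(F_k)=r_k(f)$ and $\sum_k\Var F_k\le VK$. This recovers the known bound $\Lk\ge c$ for orthogonal transmission \cite{bno,css}. For $s\ge2$ the blocks are dependent, and other statistics are needed.

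We first separate the dependence of $f$ on a user from its dependence on the channel noise. Define $h_k$, $\psi_k$ and $\alpha_k\ge0$ on $\R^{I_k}$ by
\[
\E[f\mid x_k,m_{I_k}]=h_k(x_k+m_{I_k}),\qquad\psi_k(x)=\E h_k(x+m_{I_k}),\qquad\alpha_k(x)^2=\Var h_k(x+m_{I_k}).
\]
Thus $r_k(f)=(\E_k^+-\E_k^-)\psi_k(x_k)$. Put
\[
A_k=\E\,\alpha_k(x_k)^2,\qquad B_k=\E\Var\big(h_k(x_k+m_{I_k})\,\big|\,m_{I_k}\big).
\]

\begin{lemma}\label{l:bessel}
We have $\sum_kA_k\le sVK$ and $\sum_kB_k\le VK$.
\end{lemma}

\begin{proof}
Condition on all codewords, and take the orthogonal Hoeffding decomposition \cite{es} of $f$ in the independent noise coordinates. A nonempty set of coordinates is contained in at most $s$ of the sets $I_k$. Hence the conditional variances of $\E[f\mid x_1,\dots,x_K,m_{I_k}]$, summed over $k$, have mean at most $s\Var f$. Averaging over $x_j$ for $j\ne k$ can only decrease the $k$-th term, which proves the first bound.

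For the second, condition on $m$ and decompose $f$ in the independent codewords. The conditional variances of $\E[f\mid x_k,m]$, summed over $k$, have mean at most $\Var f$. Now average over the noise outside $I_k$.
\end{proof}

Only the first bound contains a factor $s$. The next proof shows that, at low energy, the nonlinear part of $\psi_k$ is essentially controlled by the second. Accuracy must then come from the means of the codewords, and a linear test detects these.

\begin{theorem}\label{t:low}
Let $d=1$. An $(s,P)$-scheme has $\Lk^2\ge c\,\Phi$ in each of the following cases:
\begin{enumerate}
\item[(a)] the peak constraint holds with $P\le c/\log(2s)$, and the receiver is arbitrary;
\item[(b)] the average constraint holds with any $P$, and the receiver is affine.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta_k=\E_k^+x_k-\E_k^-x_k$. We first show that
\begin{align}\label{e:linear}
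\sum_k\sqrt{A_k}\,\|\Delta_k\|\ge K/2 .
\end{align}
In case (b), $\psi_k$ is affine with gradient of length $\sqrt{A_k}$, so \eqref{e:linear} follows from \eqref{e:prior}.

In case (a), let $N=\lceil\log_2(16\sqrt{sV})\rceil$. For a small enough constant in the hypothesis,
\begin{align}\label{e:small}
32P(N+1)\le1,\qquad8192PV\le1 .
\end{align}
Fix $k$ and drop it from $h$, $\psi$ and $\alpha$. Let $x=x_k$, and let $x'$ be a copy of $x_k$ independent of everything else. Put $u=x-x'$ and $\rho=2\sqrt P\ge\|u\|$. For fixed $x,x'$, define
\[
\varphi(t)=\psi(x'+tu),\qquad\chi(t)=\varphi(t+1)-\varphi(t),\qquad\beta^2=\E_m\big(h(x+m_{I_k})-h(x'+m_{I_k})\big)^2 .
\]
Note that $\E\beta^2=2B_k$.

For bounded $w$ and $u\neq0$, the function $t\mapsto\E w(m_{I_k}+tu)$ is entire. Its $j$-th derivative at zero is
\[
\|u\|^j\,\E\big[w(m_{I_k})\,\mathrm{He}_j(\langle u,m_{I_k}\rangle/\|u\|)\big].
\]
For $j\ge1$, the Hermite polynomial $\mathrm{He}_j$ has Gaussian mean zero and variance $j!$. Therefore
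\begin{align}\label{e:deriv}
|\varphi^{(j)}(0)|\le\rho^j\sqrt{j!}\,\alpha(x'),\qquad|\chi^{(j)}(0)|\le\rho^j\sqrt{j!}\,\beta,\qquad\|\nabla\psi(x')\|\le\alpha(x').
\end{align}
The Euler--Maclaurin formula for $\varphi'$ on $[0,1]$ reads
\[
\varphi'(0)=\chi(0)+\sum_{j=1}^Nb_j\chi^{(j)}(0)+\mathrm{Rem},\qquad|b_j|\le1,\quad|\mathrm{Rem}|\le\sup_{[0,1]}|\varphi^{(N+1)}|,
\]
where $b_j$ is the $j$-th Bernoulli number divided by $j!$. By \eqref{e:small}, $\sum_{j=1}^N\rho^j\sqrt{j!}\le2\rho$. For the remainder, expand at zero and use $(i+j)!\le2^{i+j}i!\,j!$:
\[
|\mathrm{Rem}|\le\alpha(x')\sum_{i\ge0}\frac{\rho^{N+1+i}\sqrt{(N+1+i)!}}{i!}\le\alpha(x')\big(2\rho^2(N+1)\big)^{\frac{N+1}2}\sum_{i\ge0}(\sqrt2\rho)^i\le2^{-N}\alpha(x').
\]
We have shown that
\[
\big|\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle\big|\le4\sqrt P\,\beta+2^{-N}\alpha(x').
\]
Apply $\E_k^+-\E_k^-$, noting that $\E_k^++\E_k^-\le4\E$ on nonnegative variables. This gives
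\[
r_k(f)\le\sqrt{A_k}\,\|\Delta_k\|+16\sqrt{2PB_k}+4\cdot2^{-N}\sqrt{A_k}.
\]
By Lemma~\ref{l:bessel}, the last two terms sum over $k$ to at most $K(16\sqrt{2PV}+4\cdot2^{-N}\sqrt{sV})\le K/2$. With \eqref{e:prior}, this proves \eqref{e:linear}.

In both cases, now take $F=\langle\Delta_k,y\rangle$. Then $r_k(F)=\|\Delta_k\|^2$, and by independence
\[
\Var F\le\|\Delta_k\|^2+P\sum_j\|(\Delta_k)_{I_j}\|^2\le(1+sP)\|\Delta_k\|^2 .
\]
So \eqref{e:test} gives $\|\Delta_k\|\le3\Lk\sqrt{1+sP}$. Substituting in \eqref{e:linear} and using Lemma~\ref{l:bessel} yields $\Lk^2\ge1/(36Vs(1+sP))$. Together with \eqref{e:central}, this proves the theorem.
\end{proof}

We next show that the logarithmic energy in Theorem~\ref{t:pairs} is necessary. With less energy, erasing all channel uses of one random user barely changes the law of $y$. It therefore barely changes the best estimate of the sum. The difference between the estimates before and after erasure then has small variance, yet it retains the full dependence on that user's gradient.

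\begin{theorem}\label{t:log}
Let $d=1$, and suppose $\eta:=2sP/\log K+\sqrt s\,K^{-1/4}\le1/2$. Under the average constraint, every $(s,P)$-scheme has
\begin{align}
\Lk^2\ge\frac{c}{K\,\eta\log(1/\eta)} .
\end{align}
Consequently, any scheme with $\Lk\le C_0/\sqrt K$ has $sP\ge c'\log K$ or $s\ge c'\sqrt K$, where $c'>0$ depends only on $v$ and $C_0$.
\end{theorem}

\begin{proof}
Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and define
\[
S=\frac1{\sqrt K}\sum_k(g_k-\theta),\qquad f_*=\E[S\mid y],\qquad f_k=\E[S\mid y_{[n]\setminus I_k}].
\]
Every statistic satisfies $\Cov(F,S)=\frac{1-\theta^2}{2\sqrt K}\sum_kr_k(F)$. By \eqref{e:prior}, $\Cov(f,f_*)=\Cov(f,S)\ge\frac38\sqrt K$, so $\|f_*\|_2^2\ge9/(64V)$. Applying the same identity to $f_*$ gives $\sum_kr_k(f_*)\ge c\sqrt K$. Moreover $r_k(f_k)=0$, because the outputs outside $I_k$ are independent of $g_k$. By \eqref{e:test},
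\begin{align}\label{e:diff}
c\sqrt K\le3\Lk\sum_k\|f_*-f_k\|_2\le3\Lk K\Big(\frac1K\sum_k\|f_*-f_k\|_2^2\Big)^{1/2}.
\end{align}

\textit{A random erasure is hard to detect.} Let $u=\sum_j(x_j-\E x_j)$, and let $u_k$ agree with $u$ on $I_k$ and vanish elsewhere. Let $J$ be independent and uniform on $[K]$. We claim that
\begin{align}\label{e:tv}
\mathrm{TV}\big((S,y),\,(S,y-u_J)\big)\le\eta .
\end{align}
Put $R=\frac12\log K$ and $\bar u_k=u_k\mathbf 1\{\|u_k\|^2\le R\}$. Since $\E\|u_J\|^2\le s\,\E\|u\|^2/K\le sP$, replacing $u_J$ by $\bar u_J$ costs at most $sP/R$.

Now condition on all gradients and codewords. We have $0\le\langle\bar u_k,\bar u_j\rangle\le R$ and $\sum_j\langle\bar u_k,\bar u_j\rangle\le sR$. The standard formula for a Gaussian mixture, with $e^t-1\le te^R/R$ on $[0,R]$, bounds the chi-squared divergence of $m-\bar u_J$ from $m$ by
\[
\frac1{K^2}\sum_{k,j}\big(e^{\langle\bar u_k,\bar u_j\rangle}-1\big)\le\frac{se^R}K=\frac s{\sqrt K}.
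\]
TV is at most the square root of this quantity, which proves \eqref{e:tv}.

\textit{A random erasure costs little accuracy.} Let $\bar S$ and $\bar f_*$ be $S$ and $f_*$ clipped to $[-\Gamma,\Gamma]$, where $\Gamma^2=4\log(1/\eta)$. Hoeffding's bound $\Pr(|S|>t)\le2e^{-t^2/2}$ gives $\|S-\bar S\|_2\le2\eta$. The vector $y-u_k$ is a function of $y_{[n]\setminus I_k}$ and of $m_{I_k}$, and the latter is independent of $(S,y_{[n]\setminus I_k})$. Hence $f_k$ estimates $S$ at least as well as $\bar f_*(y-u_k)$ does. By \eqref{e:tv},
\[
\Big(\frac1K\sum_k\|S-f_k\|_2^2\Big)^{1/2}\le2\eta+\|\bar S-\bar f_*(y-u_J)\|_2\le2\eta+\big(\|S-f_*\|_2^2+4\Gamma^2\eta\big)^{1/2}.
\]
We have $\|S-f_*\|_2\le1$ and $\|f_*-f_k\|_2^2=\|S-f_k\|_2^2-\|S-f_*\|_2^2$. Squaring therefore gives $\frac1K\sum_k\|f_*-f_k\|_2^2\le C\eta\log(1/\eta)$, and \eqref{e:diff} proves the bound. If $\Lk\le C_0/\sqrt K$, then $\eta$ is bounded below by a positive constant, which gives the last claim.
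\end{proof}

Under the peak constraint, a moment argument gives a much stronger bound when $s$ and $P$ are small. It is related to the observation in \cite[Proposition 4]{vkt} that finitely supported inputs cannot give perfect secrecy. The proof is in Appendix II.

\begin{theorem}\label{t:mid}
Let $d=1$. Under the peak constraint, every $(s,P)$-scheme has
\begin{align}
\Lk\ge\exp\big(-C\,(P+\log(2s))\,\log(s(2+P))\big).
\end{align}
\end{theorem}

For receivers of the kind used in \cite{stl}, the dimension need not be fixed. The next result is proved in Appendix III. It matches the Gaussian variant of Theorem~\ref{t:analog} up to a factor of order $\sqrt{\log(1.25/\delta)}$ in $\epsilon$.

\begin{theorem}\label{t:dim}
Let $d\ge1$, and consider an $(s,P)$-scheme under the average constraint whose receiver is affine and unbiased. If it is $(\epsilon,\delta)$-LDP with $\epsilon\le1$ and $\delta\le\min(\epsilon^2,1/(4+8vd))$, then $\epsilon^2\ge c\,\Phi$, where $c$ does not depend on $d$.
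\end{theorem}

\subsection{Required Superposition and Convergence Rate}

Fix $v$, $d$ and a sufficiently large constant $C_0$. Let $s^*(P)$ be the least $s$ for which some $(s,P)$-scheme under the peak constraint has $\Lk\le C_0/\sqrt K$.

\begin{corollary}
For large $K$, the following hold with constants depending on $v$, $d$ and $C_0$.
\begin{enumerate}
\item[(a)] If $C/K\le P\le c/\log K$, then $s^*(P)=\Theta(\sqrt{K/P})$.
\item[(b)] If $P\ge C\log K$, then $s^*(P)=2$. If $P=o(\log K)$, then $s^*(P)\to\infty$.
\item[(c)] If $P$ is fixed, then $\exp(c\sqrt{\log K})\le s^*(P)\le C\sqrt K$, where the constants also depend on $P$.
\item[(d)] If only affine receivers are allowed, then $s^*(P)=\Theta(1+\sqrt{K/P})$ for all $P\ge C/K$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $P\ge C/K$, the choice $s=\max(2,\lceil\sqrt{K/P}\rceil)$ satisfies $s\le K$, $sP\ge40/v$ and $\Phi\le2/K$. Theorem~\ref{t:analog} then gives the upper bounds in (a), (c) and (d). In (a) and (d), Theorem~\ref{t:low} requires $s(1+sP)\ge cK$, and hence $s\ge c\sqrt{K/P}$. Part (b) follows from Theorems~\ref{t:pairs} and~\ref{t:log} and the bound $\Lk\ge c$ for $s=1$. The lower bound in (c) follows from Theorem~\ref{t:mid}.
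\end{proof}

\begin{remark}
The estimate of the average gradient in Theorem~\ref{t:analog} is unbiased, with second moment at most $1+vd/K$. Suppose, as in \cite[Theorem 2]{stl}, that the loss $F$ is $\lambda$-strongly convex and $\mu$-smooth, and that the local gradients have norm at most $1$ along the iterates. With step sizes $1/(\lambda t)$, the bound of \cite{rss} used there gives, after $T$ iterations,
\[
\E F(\mathbf w_T)-F(\mathbf w^*)\le\frac{2\mu}{\lambda^2T}\Big(1+\frac{vd}K\Big).
\]
This does not depend on $s$. If the PS instead uses the vector in Theorem~\ref{t:pairs}(a), its trajectory is within TV $T\kappa$ of one that satisfies the same bound.
\end{remark}

\begin{remark}
The bandwidth gain of \cite{stl} is not retained. By Appendix II, a constant fraction of the users must be scheduled, so $n\ge cK/s$ for fixed $d$. The two benefits identified in \cite{stl} thus have different requirements. The full bandwidth gain needs $s=\Omega(K)$, whereas the full privacy gain needs only $s=2$ when the energy is logarithmic.
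\end{remark}

\section{Conclusion \& Future Directions}

The $1/\sqrt K$ privacy law does not require all $K$ users to transmit together. For fixed dimension and a fixed public schedule, it requires $\Theta(\sqrt{K/P})$ users per channel use when the codeword energy satisfies $C/K\le P\le c/\log K$. Pairs suffice at energy of order $\log K$, and this order is optimal.

The main open case is constant energy, where our bounds for general receivers are $\exp(c\sqrt{\log K})$ and $C\sqrt K$. It is also open whether coding across many coordinates can remove the logarithmic energy cost of pairs. Our lower bounds do not cover random schedules or feedback within an iteration, and our constructions do not address collusion or dropouts.

\section*{Appendix I: Proof of Lemma~\ref{l:pair}}

Choose $\mathbf M\in\Z_Q^{2\times\ell}$ uniformly. We show that it has two properties simultaneously with positive probability.

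First, let $b,b'$ be independent and uniform on $\{0,1\}^\ell$, and let $z=b+b'$. Given $z$, the vector $b$ is uniform on a set of size $2^J$, where $J=|\{i:z_i=1\}|$ is binomial with parameters $(\ell,\frac12)$. The maps $b\mapsto\mathbf Mb$ form a universal hash family. Put
\[
\zeta=\sum_{z}\sum_{u\in\Z_Q^2}\big|\Pr(z,\mathbf Mb=u)-Q^{-2}\Pr(z)\big|.
\]
The leftover hash lemma \cite{hill} bounds the expected $\ell^1$ distance from uniform, given $z$, by $Q\,2^{-J/2}$. Hence
\[
\E_{\mathbf M}\zeta\le Q\Big(\frac{1+2^{-1/2}}2\Big)^\ell\le Q^{-6.9}.
\]
For large $Q$, we therefore have $\zeta\le Q^{-6}$ with probability at least $2/3$.

Second, the number of $z\in\Z^\ell$ with $\|z\|^2\le\ell/1000$ is at most
\[
e^{6\ell/1000}\Big(\sum_{j\in\Z}e^{-6j^2}\Big)^\ell\le e^{0.011\ell}\le2Q^{0.55}.
\]
Each nonzero such $z$ is nonzero modulo $Q$, so $(\mathbf Mz)_2=0$ with probability $1/Q$. With probability at least $2/3$, the lattice $\{z\in\Z^\ell:(\mathbf Mz)_2=0\}$ therefore has minimum distance above $\sqrt{\ell/1000}$.

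Fix $\mathbf M$ with both properties. Every $u$ has $\Pr(\mathbf Mb=u)\ge Q^{-2}-\zeta\ge Q^{-2}/2$. Encode $w$ by a uniform $b\in\{0,1\}^\ell$ subject to $\mathbf Mb=(w,0)$.

For (a), the lattice scaled by $127$ has minimum distance above $4\sqrt\ell$. The noise has length at most $2\sqrt\ell$ except with probability $e^{-\ell/2}\le1/Q$. Nearest-point decoding then returns $z$, and $(\mathbf Mz)_1=w+w'$.

For (b), return to uniform $b,b'$ and consider the measure
\[
z\mapsto\Pr(z,\mathbf Mb=u,\mathbf Mb'=u')=\Pr(z,\mathbf Mb=u)\,\mathbf 1\{\mathbf Mz=u+u'\}.
\]
It has mass at least $Q^{-4}/4$, and it is within $\ell^1$ distance $\zeta$ of a measure that depends only on $u+u'$. After normalization, two pairs $(u,u')$ with the same sum give laws within TV $2\zeta\cdot4Q^4\le1/Q$. \qed

\section*{Appendix II: Proof of Theorem~\ref{t:mid}}

\textit{Choice of a user.} We have $\frac3{16}r_k(f)^2\le\Var\psi_k(x_k)\le B_k$, so $\sum_kr_k(f)^2\le6VK$. By \eqref{e:prior} and Cauchy--Schwarz, at least $K/(24V)$ users have $r_k(f)\ge1/2$. Let $w_k$ be the restriction of $\sum_{j\ne k}(x_j-\E x_j)$ to $I_k$. Then $\sum_k\E\|w_k\|^2\le sPK$. By Markov's inequality and Lemma~\ref{l:bessel}, we can fix $k$ with
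\[
r_k(f)\ge1/2,\qquad A_k\le72V^2s,\qquad\E\|w_k\|^2\le72VsP .
\]

\textit{Privacy forces low moments to agree.} Let $N\ge1$ be an integer, and let $\delta_t=(\E_k^+-\E_k^-)x_k^{\otimes t}$. Tensor norms are Hilbert--Schmidt norms.

A sum $w$ of independent centered vectors of length at most $b$ satisfies
\[
(\E\|w\|^p)^{1/p}\le Cp\big((\E\|w\|^2)^{1/2}+b\big)\qquad(p\ge2),
\]
with $C$ independent of the dimension \cite{pinelis}. Put $U=x_k+w_k$. For $D=CN\sqrt{s(1+P)}\ge1$, both $\|w_k\|$ and $\sqrt N+\|U\|$ then have $L^{2N}$ norm at most $D$.

The PS observes $U+m_{I_k}$, since this differs from $y_{I_k}$ by a constant. Let $1\le t\le N$, let $\Theta$ be a symmetric unit tensor of order $t$, and take $F=\langle\Theta,\mathrm{He}_t(U+m_{I_k})\rangle$, where $\mathrm{He}_t$ is the Hermite tensor. The Hermite addition formula gives
\[
\E[F\mid U]=\langle\Theta,U^{\otimes t}\rangle,\qquad\E[F^2\mid U]\le\sum_{j=0}^t\binom tj^2j!\,\|U\|^{2(t-j)}\le(\sqrt t+\|U\|)^{2t}.
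\]
By \eqref{e:test}, $\|(\E_k^+-\E_k^-)U^{\otimes t}\|\le3\Lk D^t$. Since $w_k$ is independent of $(g_k,x_k)$, expanding the tensor power gives
\[
\|\delta_t\|\le3\Lk D^t+\sum_{j=1}^{t-1}\binom tjD^{t-j}\|\delta_j\|.
\]
Induction, using $\binom tj\le N^{t-j}$, yields $\|\delta_t\|\le3\Lk(2ND)^t$ for $t\le N$.

\textit{Accuracy forces a low moment to differ.} Choose $x'$ with $\|x'\|^2\le P$ and $\alpha_k(x')^2\le A_k$. Parseval's identity for Hermite expansions gives $\sum_{t\ge1}\|\nabla^t\psi_k(x')\|^2/t!=\alpha_k(x')^2$. Let $\omega_t=(\E_k^+-\E_k^-)(x_k-x')^{\otimes t}$. Taylor expansion at $x'$ and Cauchy--Schwarz give
\[
\frac12\le r_k(f)\le\sqrt{A_k}\Big(\sum_{t\ge1}\frac{\|\omega_t\|^2}{t!}\Big)^{1/2}.
\]
For $t\le N$ we have $\|\omega_t\|\le(1+\sqrt P)^t\max_{j\le t}\|\delta_j\|$. For $t>N$ we use $\|\omega_t\|\le2(2\sqrt P)^t$. If $N\ge8eP$, the terms with $t>N$ sum to at most $4\cdot2^{-N}$. Hence
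\[
\frac12\le\sqrt{72V^2s}\,\Big(6\Lk\big(2ND(1+\sqrt P)\big)^N+2^{1-N/2}\Big).
\]
Take $N=\lceil C(P+\log(2s))\rceil$, with $C$ large enough that $N\ge8eP$ and the last term contributes at most $1/4$. Since $\log(2ND(1+\sqrt P))\le C\log(s(2+P))$, the theorem follows. \qed

\section*{Appendix III: Proof of Theorem~\ref{t:dim}}

Let $p,p'$ be the densities for two neighboring inputs. We can write
\[
p'-p=\omega p+(p'-e^\epsilon p)_+-(e^{-\epsilon}p-p')_+\qquad\text{with }|\omega|\le2\epsilon.
\]
The last two functions have integral at most $\delta$, and they are bounded by $p'$ and $p$ respectively. If $\E_pF=0$, then Cauchy--Schwarz and $\sqrt\delta\le\epsilon$ give
\begin{align}\label{e:dp}
\E_{p'}F\le3\epsilon\,(\E_pF^2)^{1/2}+\sqrt\delta\,(\E_{p'}F^2)^{1/2}.
\end{align}

Let $\Lambda$ be the matrix of the affine receiver, and let $\Lambda_k$ consist of its columns in $I_k$. Put $\tau_k=\sup_{g_k}\tr\Cov(\Lambda x_k)$. By independence and \eqref{e:acc}, $\|\Lambda\|_F^2+\sum_k\tau_k\le vdK$. So at least $K/2$ users have $\tau_k\le2vd$. Fix such a user $k$ and a unit vector $u\in\R^d$.

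Let $p$ correspond to all gradients being zero, and let $p'$ correspond to changing $g_k$ to $u$. Take $F=u^{\mathsf T}\Lambda_k(y_{I_k}-\E_py_{I_k})$. Unbiasedness gives $\E_{p'}F=1$, and independence gives $\E_{p'}F^2\le\E_pF^2+\tau_k+1$. By \eqref{e:dp} and the bound on $\delta$,
\begin{align}\label{e:var}
1\le4\epsilon\,(\E_pF^2)^{1/2}+\tfrac12,\qquad\text{so}\qquad\E_pF^2\ge\frac1{64\epsilon^2}.
\end{align}
The same argument applies to $F=u^{\mathsf T}\Lambda(y-\E_py)$. Summing over an orthonormal basis of vectors $u$ gives $vdK\ge d/(64\epsilon^2)$, and so $\epsilon^2\ge c/K$.

Now let $\Sigma_k$ be the covariance under $p$ of $\sum_jx_j$ restricted to $I_k$. Since \eqref{e:var} holds for every $u$, the matrix $[\Lambda_k,\ \Lambda_k\Sigma_k^{1/2}]$ has $d$ singular values of size at least $1/(8\epsilon)$. Bounding its nuclear norm gives
\[
\frac d{8\epsilon}\le\|\Lambda_k\|_F\big(\sqrt d+\sqrt{\tr\Sigma_k}\big).
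\]
The superposition constraint implies $\sum_k\|\Lambda_k\|_F^2\le svdK$ and $\sum_k\tr\Sigma_k\le sdPK$. Summing over the chosen users and applying Cauchy--Schwarz gives
\[
\frac{dK}{16\epsilon}\le dK\sqrt{vs}\,\big(1+\sqrt{sP}\big).
\]
Thus $\epsilon^2\ge c/(s(1+sP))$, which completes the proof. \qed

\end{document}
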